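# Minimax limits for benchmark dose estimation in the multistage model when doses are chosen in advance

Claude

*Autonomous unpublished manuscript*

## Summary

The isotonic benchmark dose (BMD) estimator of Piegorsch *et al.* (2012) uses no shape information beyond monotonicity. We determine how much can be gained by knowing that the risk follows the constrained multistage model, whose cumulative hazard is a polynomial with nonnegative coefficients. The experiment has $T$ subjects and at most $n$ doses, all chosen in advance. The BMD lies in a fixed interior part of the dose range, and the dose coefficients have no upper bound. All results hold for large $T$ and up to constants.

If the degree is unrestricted, the minimax mean absolute error has order $n^{-1}+T^{-1/3}$, which the isotonic estimator already attains. If the degree is at most $k$, where $2\le k\le T^{1/3-\varepsilon}$, the best design has error of order $(k/T)^{1/2}\{\min(k,\log T)/\log k\}^{1/4}$. For large $k\le\log T$, order $k^{3/2}/\sqrt{\log k}$ doses are necessary and sufficient to reach this accuracy, although the model has only $k+1$ parameters. With $n\ge k$ doses but less than a small multiple of that number, the error is at least of order $T^{-1/2}\exp(ck^2/n)$, wherever the doses are placed.

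**Keywords:** benchmark analysis; experimental design; isotonic regression; minimax lower bound; multistage model; Runge phenomenon

## 1. Introduction

### 1.1. Benchmark doses from quantal data

A quantal bioassay exposes $N_i$ subjects to dose $x_i$ and records the number $Y_i$ that respond, $i=1,\dots,n$. The counts are independent, with $Y_i\sim\text{Bin}(N_i,R(x_i))$. The BMD is the dose $\xi$ at which the extra risk $\{R(x)-R(0)\}/\{1-R(0)\}$ equals a chosen benchmark response, BMR (Crump, 1984). A lower confidence limit for $\xi$ is called a BMDL.

Piegorsch *et al.* (2012), hereafter PXBL, estimate $\xi$ without a parametric model. Building on Bhattacharya and Kong (2007), they monotonize the observed proportions, join them by straight lines and invert the result. Their discussion raises two questions. Would further shape constraints improve the estimator? Should a limited number of subjects be spread over more doses?

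### 1.2. Shape information and the multistage model

One of the models in the PXBL simulations is

$$R(x)=1-\exp\{-\beta_0-H(x)\},\qquad H(x)=\sum_{j=1}^k\beta_jx^j,\qquad \beta_0,\dots,\beta_k\ge0. \tag{1.1}$$

With $k$ left open, this is a very strong shape constraint: every derivative of $H$ is nonnegative. It is therefore a good test of what shape information can achieve. We answer both questions for this model, in the minimax sense.

The closest earlier work is that of Guess and Crump (1978). They studied maximum likelihood in (1.1), proving consistency when the degree is unknown and obtaining limit distributions when it is restricted. Peña *et al.* (2017) treat selection and averaging over finitely many BMD models. On the nonparametric side, Bhattacharya and Lin (2010) reach the rate $T^{-2/5}$ at twice differentiable curves. We know of no minimax rate for (1.1) with unknown or growing degree.

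Two classical lines of work suggest more optimistic answers than the true ones. First, in ordinary polynomial regression, $k+1$ well-placed points give maximal variance proportional to $(k+1)/T$ (Guest, 1958; Kiefer and Wolfowitz, 1960). In nonlinear models, designs that guard against a wide parameter range can need more points (Braess and Dette, 2007); we find how many are needed here.

Second, polynomial recovery from equally spaced points is exponentially unstable near the ends of the interval (Coppersmith and Rivlin, 1992; Rakhmanov, 2007; Platte *et al.*, 2011). This Runge phenomenon is normally cured by clustering points at the ends (see Adcock *et al.*, 2019). In a bioassay, however, information ends where the response saturates. That dose is unknown, and we show that no design fixed in advance escapes the instability.

Section 2 gives the minimax rates, and Section 3 the number of doses required. Section 4 constructs an estimator for bounded degree. Section 5 exhibits the curves behind the lower bounds, and Section 6 discusses limitations. Proofs are in the Appendix.

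## 2. Minimax accuracy of multistage BMDs

### 2.1. Setting

Fix $0<a<b<1$, $\bar\beta>0$ and $\text{BMR}\in(0,1)$. Put $\lambda=-\log(1-\text{BMR})$, so that the BMD in (1.1) solves $H(\xi)=\lambda$. Let $\mathcal M_k$ be the set of curves (1.1) with $\beta_0\le\bar\beta$ and $\xi\in[a,b]$, and let $\mathcal M_\infty=\bigcup_k\mathcal M_k$.

A design is a nonrandom choice of doses in $[0,1]$ and of group sizes with $\sum N_i\le T$. Define

$$\mathcal E(k,n,T)=\inf_{\text{designs with at most } n\text{ doses}}\ \inf_{\hat\xi}\ \sup_{R\in\mathcal M_k}E|\hat\xi-\xi|,$$

where $\hat\xi$ ranges over all estimators, possibly randomized. Write $\mathcal E(k,T)$ when the number of doses is unrestricted.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $a$, $b$, $\bar\beta$, BMR and, where it appears, $\varepsilon$. The symbol $\asymp$ means equality up to such constants. All results hold for $T\ge T_0$, where $T_0$ depends only on the same quantities.

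### 2.2. Unrestricted degree

Take equally spaced doses $0=x_1<\dots<x_n=1$ with $N$ subjects each. Let

$$\tilde p_i=\max_{u\le i}\min_{v\ge i}\frac{Y_u+\dots+Y_v}{(v-u+1)N},$$

and let $\tilde R$ interpolate these values linearly. The PXBL estimator is

$$\tilde\xi=\inf\{x:\tilde R(x)\ge\text{BMR}+(1-\text{BMR})\tilde p_1\},$$

which we project onto $[a,b]$.

For a convex $H$ with $H(0)=0$, the ratio $H(x)/x$ is nondecreasing. Hence every curve in $\mathcal M_\infty$ satisfies

$$|R(x)-R(\xi)|\ge c|x-\xi|,\qquad 0\le x\le1. \tag{2.1}$$

**Theorem 2.1**—*Let $k=\infty$ or $k\ge T^{1/3}\log T$. For every $n\ge2$,*

$$\mathcal E(k,n,T)\asymp n^{-1}+T^{-1/3}.$$

*The estimator $\tilde\xi$ attains this order with $\min(n,\lceil T^{1/3}\rceil)$ equally spaced doses and equal groups. It does so uniformly over all nondecreasing curves with $\xi\in[a,b]$ that satisfy (2.1).*

Every class lying between these two therefore has the same minimax order. Assuming that $H$ is convex, or that any number of its derivatives are nonnegative, can improve the worst-case error of the PXBL estimator by at most a constant factor. In particular, the rate $T^{-2/5}$ cannot hold uniformly over $\mathcal M_\infty$, even though each of its members is analytic.

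### 2.3. Bounded degree

For $k\ge2$ put

$$L=\min(k,\log T),\qquad n^*=k\sqrt{L/\log k}. \tag{2.2}$$

**Theorem 2.2**—*Fix $\varepsilon\in(0,1/3)$. Uniformly for $2\le k\le T^{1/3-\varepsilon}$,*

$$\mathcal E(k,T)\asymp\sqrt{n^*/T}.$$

*The estimator of Section 4 attains this order with at most $Ck\sqrt{L/\log L}$ equally spaced doses.*

The two theorems give three regimes.

| Degree | Order of $\mathcal E(k,T)$ |
|---|---|
| $2\le k\le\log T$ | $T^{-1/2}k^{3/4}(\log k)^{-1/4}$ |
| $\log T\le k\le T^{1/3-\varepsilon}$ | $T^{-1/2}k^{1/2}(\log T/\log k)^{1/4}$ |
| $k\ge T^{1/3}\log T$ | $T^{-1/3}$ |

In the first regime, which covers every fixed $k$ as $T\to\infty$, the squared error grows like $k^{3/2}/\sqrt{\log k}$. Counting parameters would suggest $k$.

## 3. The number of doses

When $k\le\log T$, the quantity $n^*=k^{3/2}/\sqrt{\log k}$ is also the order of the number of doses needed.

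**Theorem 3.1**—*There are constants $c_0,C_0>0$ such that the following hold for $2\le k\le\log T$.*

*(a) If $n\ge C_0n^*$, then $\mathcal E(k,n,T)\asymp\sqrt{n^*/T}$.*

*(b) If $k\le n\le c_0n^*$, then $\mathcal E(k,n,T)\ge cT^{-1/2}\exp(ck^2/n)$.*

*(c) If $C_0k\le n\le n^*$, then $\mathcal E(k,n,T)\le CT^{-1/2}\exp(Ck^2/n)$.*

The ranges in (b) and (c) are nonempty only for large $k$. Where both apply, they identify the order of the exponent. Using fewer than $k$ doses cannot help, since $\mathcal E$ is nonincreasing in $n$.

The transition is abrupt. At $n=C_0n^*$, the quantity $\sqrt T\,\mathcal E$ is polynomial in $k$. At $n=c_0n^*$ it is already at least $c\exp(c\sqrt{k\log k})$. With one dose per parameter it is at least exponential in $k$.

## 4. An estimator for bounded degree

Use doses $x_i=(i-1)d$, where $d=1/(n-1)$. Assign $2\lfloor T/4\rfloor$ subjects to the control and $2N$ to each other dose, where $N=\lfloor T/(4n)\rfloor$. Split every group into two equal halves before observing it. Let $\omega_i$ and $\omega_i'$ be the fractions that do not respond in the two halves.

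**Step 1.** Let $i^*$ be the first index with $\omega_i\le(1-\text{BMR})\omega_1$. Put $I=[x_{i^*}-2d,\ x_{i^*}+d]$.

**Step 2.** Retain the doses in $\mathcal J=\{i:\omega_i\ge T^{-1/10}\}$. For these, estimate the cumulative hazard by

$$W_i=-\log\omega_i+1-\omega_i'/\omega_i.$$

**Step 3.** Put $D=\min(k,\lceil\sqrt{6k\log T}\rceil)$. Let $\hat Z$ minimize $\sum_{i\in\mathcal J}\omega_i\{W_i-P(x_i)\}^2$ over polynomials $P$ of degree at most $D$.

**Step 4.** With $|\cdot|$ denoting length, set

$$\hat\xi=\min I+\big|\{t\in I:\hat Z(t)-W_1<\lambda\}\big|.$$

If any step is undefined, set $\hat\xi=a$. The inversion in Step 4 follows Dette *et al.* (2005).

## 5. Example: curves that saturate just above the BMD

Put $a'=(a+b)/2$ and take $\xi\in[a',b]$. Let $G(v)=\sum_{j=1}^kg_jv^j$ be any real polynomial with $G(1)=1$. With $v=x/\xi$, consider

$$H_0(x)=\gamma v+4\delta\sum_{j=1}^k|g_j|v^j+\frac{\lambda}{4k}v^k,\qquad H_1(x)=H_0(x)+\delta G(v), \tag{5.1}$$

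where $\gamma$ is chosen so that $H_0(\xi)=\lambda$. Give both curves the background $\beta_0=\bar\beta$.

The middle term of $H_0$ keeps the coefficients of $H_1$ nonnegative. The last term adds only a bounded amount to the slope at $\xi$. For large $k$, however, it makes a response almost certain once $v\ge k^{3/k}$, and such doses carry almost no information.

For a given design, define

$$S=\sum_jj|g_j|,\qquad \psi(v)=\exp\Big(-\frac{\lambda v^k}{8k}\Big),\qquad \Omega=\sum_iN_i\,G(x_i/\xi)^2\,\psi(x_i/\xi).$$

**Lemma 5.1**—*Let $\delta=c_1\min(S^{-1},\Omega^{-1/2})$ for a sufficiently small constant $c_1$. Both curves in (5.1) belong to $\mathcal M_k$, and their BMDs differ by at least $c\delta$. The total variation distance between the two laws of the data is at most $1/4$. Consequently, under this design, every estimator has worst-case mean absolute error at least $c\min(S^{-1},\Omega^{-1/2})$.*

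The form of $n^*$ has a simple informal explanation. A polynomial of degree $D$ can vary on the scale $\sqrt\eta/D$ at distance $\eta$ from the end of an interval. Saturation creates an end at distance $\eta\asymp(\log k)/k$ from the BMD. Nonnegativity limits the effective degree to $D\asymp\sqrt{kL}$. The resulting scale is $1/n^*$, and a design fixed in advance must resolve it throughout $[a,b]$.

Every lower bound in this paper comes from a pair of curves at total variation distance at most $1/4$, so each also applies to confidence limits. Suppose a BMDL has coverage at least $1-\alpha$ on $\mathcal M_k$. At the curve with the larger BMD, it lies at or below the smaller BMD with probability at least $3/4-\alpha$. Its shortfall is then at least of the order of the corresponding lower bound.

## 6. Discussion

For worst-case error under designs fixed in advance, the multistage shape constraint alone does not improve on the order attained by isotonic regression. A bound on the degree does, but exploiting it takes many more doses than there are parameters.

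These conclusions have limits. The curves in Section 5 reach nearly 100% response inside the dose range. An upper bound $R(1)\le\bar R<1$ would exclude them and make the class uniformly analytic near $[a,b]$, a setting where nearly parametric rates are familiar (Ibragimov, 2001). Our lower bounds do not describe that subclass. Nor do they cover sequential designs, which can reach the rate $T^{-1/2}$ at smooth curves (Tang *et al.*, 2011). The constants are not sharp, so the results give no numerical advice for the small degrees common in practice.

Two cases remain open. For $k=T^{1/3+o(1)}$ below the range of Theorem 2.1, monotonicity in $k$ gives only $\mathcal E(k,T)=T^{-1/3+o(1)}$. For $\log T<k\le T^{1/3-\varepsilon}$, we give a sufficient number of doses but have not determined the smallest.

## Appendix

We use three standard facts about polynomials.

**(F1) The Bernstein–Walsh inequality.** Let $P$ have degree at most $D$, and suppose $|P|\le A$ on an interval $K$ of half-length $h$. Then, for complex $z$,

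$$|P(z)|\le A\exp\{D\sqrt{2\operatorname{dist}(z,K)/h}\}.$$

When $K=[0,1]$, Cauchy's estimates on the unit circle show that the absolute values of the coefficients of $P$ sum to at most $Ae^{3D}$.

**(F2) Degree reduction.** Some polynomial of degree at most $D$ is within $2\exp\{-D^2/(2j)\}$ of $x^j$ on $[-1,1]$ (Newman and Rivlin, 1976; Sachdeva and Vishnoi, 2014). Hence, if $H$ has nonnegative coefficients and degree at most $k$, it is within $2H(\zeta)\exp\{-D^2/(2k)\}$ of such a polynomial on $[0,\zeta]$.

**(F3) The Fejér kernel.** The function $F_r(\vartheta)=[\sin(r\vartheta/2)/\{r\sin(\vartheta/2)\}]^2$ is an even trigonometric polynomial of degree $r-1$. It is therefore a polynomial $f_r(y)$ of degree $r-1$ in $y=\cos^2(\vartheta/2)$. On $[0,1]$,

$$0\le f_r(y)\le\min\Big\{1,\frac1{r^2(1-y)}\Big\},\qquad f_r(y)\ge\tfrac12\quad\text{if } 1-y\le\frac1{4r^2}.$$

### Proof of Lemma 5.1

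We have $S\ge1$ and $\delta S\le c_1$. If $c_1\le\lambda/8$, then $\gamma\ge0$, both polynomials have nonnegative coefficients, and

$$\xi H_1'(\xi)\le\lambda+5c_1+\lambda/4\le2\lambda.$$

Since $H_1(\xi)=\lambda+\delta$, convexity shows that the BMD $\xi_1$ of the second curve satisfies

$$\frac{\lambda\xi}{\lambda+\delta}\le\xi_1\le\xi-\frac{a\delta}{2\lambda}.$$

In particular $\xi_1\ge a$ when $c_1$ is small.

Next, $|\delta G|\le H_0/4$. The two risks therefore satisfy

$$\frac{(R_1-R_0)^2}{R_0(1-R_0)}\le C\delta^2G^2e^{-H_0/2}\le C\delta^2G^2\psi.$$

The left side bounds the Kullback–Leibler divergence for one subject. The total divergence is thus at most $C\delta^2\Omega\le Cc_1^2$, and Pinsker's inequality bounds the total variation distance by $1/4$ for small $c_1$. Finally, for any estimator,

$$E_0|\hat\xi-\xi|+E_1|\hat\xi-\xi_1|\ge\tfrac34(\xi-\xi_1).\qquad\square$$

We record two facts for applying the lemma. First, if $G$ does not depend on $\xi$, integrating $\Omega$ against $d\xi/\xi$ shows that every design admits a $\xi\in[a',b]$ with

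$$\Omega\le CT\int_0^\infty G(v)^2\psi(v)\,\frac{dv}v. \tag{A.1}$$

Second, put $v_k=k^{3/k}$. There is a constant $k_0$ such that, if $k\ge k_0$ and $\sum|g_j|\le e^k$, then

$$G(v)^2\psi(v)\le e^{-k}/v\qquad\text{for } v\ge v_k. \tag{A.2}$$

Indeed, with $z=v^k\ge k^3$, the left side is at most $e^{2k}z^2\exp\{-\lambda z/(8k)\}$. For large $k$ we have $\lambda z/(8k)\ge3k+3\log z$, which gives (A.2).

### Proof of Theorem 2.1

*Lower bound.* The classes are nested, so it suffices to take $k=\lceil T^{1/3}\log T\rceil$. Put $q=\lceil T^{1/3}\rceil$ and $G(v)=v^q$. Then $S=q$, and the integral in (A.1) equals

$$\frac1k\Big(\frac{8k}{\lambda}\Big)^{2q/k}\Gamma(2q/k)\le\frac Cq.$$

Lemma 5.1 gives the bound $c\min(1/q,\sqrt{q/T})\ge cT^{-1/3}$.

For the term $1/n$, note that $[\log a,\log b]$ contains an open interval of length $3h$ free of log-doses, where $h=\log(b/a)/\{3(n+1)\}$. If $h<2T^{-1/3}$, the previous bound suffices. Otherwise let $\log\xi_0$ and $\log\xi_1$ be the trisection points of this interval, and consider the two hazards $\lambda(x/\xi_j)^k$ with a common background.

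Since $e^{kh}\ge T^2$, at each dose these hazards are either both at most $\lambda T^{-2}$ or both at least $\lambda T^2$. The total variation distance is therefore $O(1/T)$, while the BMDs differ by at least $ah\ge c/n$.

*Upper bound.* Consider $n$ equally spaced doses with spacing $d$ and $N$ subjects each. Let $\bar e_{u:v}$ be the average of the centered responses in groups $u,\dots,v$. Monotonicity and the max-min formula give

$$-\max_{v\ge i}|\bar e_{i:v}|\le\tilde p_i-R(x_i)\le\max_{u\le i}|\bar e_{u:i}|.$$

By the Hájek–Rényi inequality, each maximum exceeds $s$ with probability at most $s^{-2}\sum_{l\ge1}(4Nl^2)^{-1}$. Thus

$$P\{|\tilde p_i-R(x_i)|>s\}\le 1/(Ns^2).$$

If $\tilde\xi>\xi+d+s$, then the first dose $x_i\ge\xi+s$ has $\tilde p_i<\text{BMR}+(1-\text{BMR})\tilde p_1$. By (2.1), this forces

$$|\tilde p_i-R(x_i)|+|\tilde p_1-R(0)|\ge cs.$$

The event $\tilde\xi<\xi-d-s$ is handled in the same way, using the last dose at or below $\xi-s$. Hence $P(|\tilde\xi-\xi|>d+s)\le C/(Ns^2)$, and integration gives $E|\tilde\xi-\xi|\le d+CN^{-1/2}$. The stated number of doses yields the theorem. $\square$

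### Proof of the lower bound in Theorem 2.2

For bounded $k$, Lemma 5.1 with $G(v)=v$ gives $cT^{-1/2}$, which is enough. We may therefore assume that $k$, and hence $L$, exceeds any required constant. Put

$$\ell=\lfloor\varepsilon L/6\rfloor,\qquad q=\lfloor k/\ell\rfloor,\qquad y=(v/v_k)^q,\qquad y_0=v_k^{-q}.$$

Then $k/2\le q\ell\le k$ and $1-y_0\le3(\log k)/\ell$. Also $y_0\ge c$, because $\log k\le L$.

Write $y=\cos^2(\vartheta/2)$ and $y_0=\cos^2(\vartheta_0/2)$, with both angles in $[0,\pi]$. Define

$$Q(y)=\frac{F_\ell(\vartheta-\vartheta_0)+F_\ell(\vartheta+\vartheta_0)}{1+F_\ell(2\vartheta_0)},\qquad G(v)=\frac{y\,Q(y)}{y_0}.$$

The function $Q$ is a polynomial in $y$ of degree at most $\ell-1$, with $Q(y_0)=1$. Thus $G$ has degree at most $k$, with $G(0)=0$ and $G(1)=1$. On $[0,1]$,

$$0\le Q\le2\min\Big\{1,\frac{\pi^2}{\ell^2(\vartheta-\vartheta_0)^2}\Big\}.$$

Since $|dy|\le(\vartheta_0+|\vartheta-\vartheta_0|)\,d\vartheta$ and $\vartheta_0\le\pi\sqrt{1-y_0}$, we obtain

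$$\int_0^{v_k}G^2\,\frac{dv}v\le\frac Cq\int_0^1Q^2\,dy\le\frac Cq\Big(\frac{\vartheta_0}\ell+\frac1{\ell^2}\Big)\le\frac Ck\sqrt{\frac{\log k}{L}}=\frac C{n^*}.$$

By (F1), $\sum|g_j|\le2e^{3\ell}\le\min(e^k,2T^{\varepsilon/2})$. So (A.2) applies, and the rest of the integral in (A.1) is at most $e^{-k}\le C/n^*$. Every design therefore admits a $\xi$ with $\Omega\le CT/n^*$. Moreover,

$$S^2n^*\le Ck^3T^\varepsilon\sqrt{\log T}\le CT.$$

Lemma 5.1 now gives the bound $c\sqrt{n^*/T}$. $\square$

### Proof of Theorem 3.1(b)

We place zeros at the doses nearest the effective endpoint. The device is familiar from work on the Runge phenomenon; here the endpoint is chosen after the design. Put

$$C_1=\frac{40}{b-a'},\qquad r=\Big\lceil\frac{100C_1n}k\Big\rceil,\qquad \mu=\frac{C_1n}{r^2}.$$

Then $r\ge100$, $\mu\asymp k^2/n$ and $\mu r\le k/100$. Take $c_0$ small. The assumption $k\le n\le c_0n^*$ then ensures that $k\ge k_0$, $v_k\le2$, $\mu\ge1$ and $3(\log k)/k\le1/(4r^2)$.

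For a candidate $\xi$, put $y=v/v_k$, $y_0=1/v_k$ and $y_i=x_i/(\xi v_k)$. Since $1-y_0\le3(\log k)/k$, (F3) gives $f_r(y_0)\ge1/2$. Let $\mathcal K=\{i:1-8/r^2\le y_i\le1\}$ and

$$\Psi(\xi)=\sum_{i\in\mathcal K}\Big(1+\log_+\frac2{r^2|y_0-y_i|}\Big).$$

Dose $x_i$ contributes only if $|\xi-x_i|\le16/r^2$, and then it contributes at most $1+\log_+\{4/(r^2|\xi-x_i|)\}$. Therefore $\int_{a'}^b\Psi\,d\xi\le40n/r^2$. Choose $\xi\in[a',b]$ with $\Psi(\xi)\le\mu$. This $\xi$ is not a dose, and $\mathcal K$ has at most $\mu$ elements.

With $p=\lceil2\mu\rceil$, define

$$G(v)=\frac y{y_0}\Big\{\frac{f_r(y)}{f_r(y_0)}\Big\}^p\prod_{i\in\mathcal K}\frac{(y-y_i)f_r(y)}{(y_0-y_i)f_r(y_0)}.$$

Then $G(0)=0$ and $G(1)=1$, and the degree of $G$ is at most $5\mu r\le k/20$.

The polynomial vanishes at the doses in $\mathcal K$. For $0\le y<1-8/r^2$, (F3) gives $f_r(y)\le1/8$ and $|y-y_i|f_r(y)\le r^{-2}$ for $i\in\mathcal K$. Hence

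$$|G|\le2\cdot4^{-p}e^\mu\le2e^{-\mu}\qquad\text{at every dose with } y_i\le1.$$

For arbitrary $y\in[0,1]$ we have $|y-y_i|f_r(y)\le8/r^2$, so $|G|\le2\cdot2^p8^\mu e^\mu\le e^{6\mu}$. As $\mu\le k/10^4$, (F1) gives $\sum|g_j|\le e^{k/6}$. Thus $S\le ke^{k/6}$, and (A.2) controls the doses with $y_i>1$:

$$\Omega\le T(4e^{-2\mu}+e^{-k})\le5Te^{-2\mu}.$$

Finally, $k\le\log T$ implies $T^{-1/2}e^\mu\le e^{\mu-k/2}\le C/S$. Lemma 5.1 gives the bound $cT^{-1/2}e^\mu$. $\square$

### Two lemmas for the upper bounds

The first lemma is a least-squares relative of the bounds of Rakhmanov (2007). We prove it directly.

**Lemma A.1**—*Let $\zeta>0$, $0<\eta\le1/4$, $D\ge\eta^{-1/2}$ and $0<d\le\zeta\sqrt\eta/(10D)$. Every polynomial $P$ of degree at most $D$ satisfies*

$$\sup_{\eta\zeta\le t\le(1-\eta)\zeta}P(t)^2\le C\frac{Dd}{\zeta\sqrt\eta}\sum_{i:\,0\le id\le\zeta}P(id)^2,$$

*with an absolute constant $C$.*

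*Proof.* Rescale so that $\zeta=1$. Let $A$ be the maximum of $|P|$ on $K=[\eta,1-\eta]$. Put

$$J=\Big\lfloor\frac{\sqrt\eta}{10Dd}\Big\rfloor,\qquad h=Jd,\qquad \rho=\lfloor\eta/h\rfloor.$$

Then $\rho\ge5D\sqrt\eta\ge5$. Split the grid into $J$ interlaced subgrids of spacing $h$, and fix one of them. For $t\in K$, interpolate $P$ at the $\rho$ nearest subgrid points on each side of $t$. These lie within $\eta$ of $t$, and so belong to $[0,1]$.

In units of $h$, the nodes are $1-\rho,\dots,\rho$ and the evaluation point is some $u\in[0,1]$. We have

$$\prod_{j=1-\rho}^{\rho}|u-j|\le u(1-u)\prod_{j=2}^\rho(j-\tfrac12)^2\le e^{1/4}u(1-u)\,\rho!\,(\rho-1)!.$$

The Lagrange polynomial of node $i$ has denominator $(\rho-1+i)!(\rho-i)!\ge\rho!(\rho-1)!$. Its absolute value at $u$ is therefore at most $e^{1/4}u(1-u)/|u-i|$, and the squares of these values have a bounded sum. Thus the interpolant at $t$ is at most $C\|P\|$ in absolute value, where $\|P\|^2$ is the sum of squares of $P$ over the subgrid.

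The interpolation remainder is at most $\eta^{2\rho}\sup|P^{(2\rho)}|/(2\rho)!$, with the supremum over points within $\eta$ of $t$. By Cauchy's estimate on circles of radius $2\eta$, followed by (F1), this is at most

$$4^{-\rho}e^{5D\sqrt\eta}A\le(e/4)^\rho A\le A/2.$$

Hence $A\le C\|P\|+A/2$, so $A^2\le C\|P\|^2$. Averaging over the $J$ subgrids proves the lemma. $\square$

**Lemma A.2**—*Let $H$ have nonnegative coefficients and degree at most $k$, with $H(\zeta)\le B$. Some polynomial $\phi$ of degree at most $\lceil(2B+2)\sqrt k\rceil$ satisfies $1/2\le\phi e^{H/2}\le3/2$ on $[0,\zeta]$.*

*Proof.* Let $D$ be the stated degree. Expand $e^{-H/2}$ in powers of $H$, and apply (F2) to each $H^l$, which has degree at most $lk$. Since $D^2/(2lk)\ge D/\sqrt k-l/2$, the total error is at most

$$2\sum_{l\ge1}\frac{(B/2)^l}{l!}e^{-D^2/(2lk)}\le2e^{B-D/\sqrt k}\le\tfrac12e^{-B/2}.\qquad\square$$

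### Proof of the upper bounds in Theorems 2.2 and 3.1

We analyze the estimator of Section 4 for $C_0k\le n\le T^{1/3-\varepsilon/2}$, with $C_0$ large. For Theorem 3.1, take $\varepsilon=1/6$. Write

$$Z=\beta_0+H,\qquad s_i=e^{-Z(x_i)},\qquad m=\xi H'(\xi)/\lambda\in[1,k].$$

*The first halves.* By Bernstein's inequality, with probability at least $1-1/T$,

$$|\omega_i-s_i|\le C\Big(\sqrt{\frac{s_i\log T}N}+\frac{\log T}N\Big)\qquad\text{for all } i. \tag{A.3}$$

The loss is bounded, so the complementary event contributes $O(1/T)$ to the risk. Condition from now on on first halves that satisfy (A.3).

The right side of (A.3) is $o(d)$, because $n^3\log T=o(T)$. By (2.1), $\xi-d<x_{i^*}<\xi+2d$. Hence $\xi\in I$, and $|t-\xi|\le3d$ for all $t\in I$. Since $d\le2/(C_0k)$, it follows that

$$H(t)\le2\lambda\quad\text{and}\quad H'(t)\ge cm\qquad(t\in I). \tag{A.4}$$

Also, $N\ge T^{2/3}$. So $\mathcal J$ contains every dose with $s_i\ge2T^{-1/10}$, and every $i\in\mathcal J$ satisfies

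$$|s_i/\omega_i-1|\le C\sqrt{\log T/(N\omega_i)}=o(1).$$

In particular, $\mathcal J$ contains the control and more than $D$ doses, so the fit is defined.

*Error of the fitted hazard.* For $i\in\mathcal J$,

$$|EW_i-Z(x_i)|=\Big|\log\frac{s_i}{\omega_i}+1-\frac{s_i}{\omega_i}\Big|\le\frac{C\log T}{N\omega_i},\qquad \operatorname{Var}W_i\le\frac2{N\omega_i}.$$

Fix $t\in I$ and write $\hat Z(t)=\sum_{i\in\mathcal J}w_iW_i$. The least-squares weights $w_i$ reproduce polynomials of degree at most $D$, and

$$V(t):=\sum_{i\in\mathcal J}\frac{w_i^2}{\omega_i}=\sup_{\deg P\le D}\frac{P(t)^2}{\sum_{i\in\mathcal J}\omega_iP(x_i)^2}.$$

The variance of $\hat Z(t)$ is at most $2V(t)/N$. By the Cauchy–Schwarz inequality, the biases of the $W_i$ contribute at most

$$C\sqrt{V(t)\,nT^{1/10}}\ \frac{\log T}N=o\big(\sqrt{V(t)/N}\big).$$

The retained doses and $I$ lie in the interval where $H\le\log T$. By (F2), $Z$ is within $2T^{-3}\log T$ of a polynomial of degree at most $D$ there; when $D=k$ the error is zero. Since $1\le\sum|w_i|\le\sqrt{nV(t)}$, this approximation also contributes $o(\sqrt{V(t)/N})$.

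The enlarged control group gives $E(W_1-\beta_0)^2\le C/T\le CV(t)/N$. Therefore the error $e(t)=\hat Z(t)-W_1-H(t)$ satisfies

$$Ee(t)^2\le C\bar V/N,\qquad \bar V=\sup_{t\in I}V(t).$$

*Inversion.* By (A.4), $|\hat\xi-\xi|$ is at most the length of $\{t\in I:|e(t)|\ge cm|t-\xi|\}$. Chebyshev's inequality gives

$$E|\hat\xi-\xi|\le\int\min\Big\{1,\frac{C\bar V}{Nm^2(t-\xi)^2}\Big\}\,dt\le\frac Cm\sqrt{\frac{\bar V}N}. \tag{A.5}$$

It remains to bound $\bar V$.

*Theorems 2.2 and 3.1(a).* Take $n=\lceil C_0k\sqrt{L/\log L}\rceil$. For $s\ge0$ and $1\le j\le k$, convexity gives $e^{js}\le1+(j/k)(e^{ks}-1)$. Hence

$$H(\xi e^s)\le\lambda\{1+(m/k)(e^{ks}-1)\}.$$

Put

$$s_0=\frac1k\log\Big(1+\frac{k\sqrt L}m\Big)\le1,\qquad \zeta=\min(1,\xi e^{s_0}),\qquad \eta=\tfrac12\min(a,1-b)\,s_0.$$

Then $H(\zeta)\le2\lambda\sqrt L$, so every dose in $[0,\zeta]$ is retained. Also $\eta\le1/4$ and $\zeta-\xi\ge2\eta$. Using $m\le k$, and $m\log(1+k/m)\ge\log(1+k)$ for $m\ge1$, we obtain

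$$\eta\ge\frac{c\log L}k,\qquad m\eta\ge\frac{c\log k}k. \tag{A.6}$$

For large $C_0$ we have $3d\le\eta$, and therefore $I\subset[\eta\zeta,(1-\eta)\zeta]$.

Take $\phi$ from Lemma A.2 with $B=2\lambda\sqrt L$. If $\deg P\le D$, then $P\phi$ has degree at most $D'=\lceil C\sqrt{kL}\rceil$. We may choose this constant so that $D'\ge\eta^{-1/2}$. By the first bound in (A.6), $d\le\zeta\sqrt\eta/(10D')$ when $C_0$ is large. Apply Lemma A.1 to $P\phi$. By (A.4), and since $\phi(x_i)^2\le C\omega_i$ for $x_i\le\zeta$,

$$P(t)^2\le\frac{CD'd}{\sqrt\eta}\sum_{i\in\mathcal J}\omega_iP(x_i)^2\qquad(t\in I).$$

Thus $\bar V\le CD'd/\sqrt\eta$. Since $d/N\le C/T$, the second bound in (A.6) gives

$$\frac{\bar V}{Nm^2}\le\frac{C\sqrt{kL}}{T\sqrt{m\eta}}\le\frac{Cn^*}T.$$

Together with (A.5), this completes Theorem 2.2. When $k\le\log T$ we have $L=k$, so the design uses $\lceil C_0n^*\rceil$ doses. This proves Theorem 3.1(a).

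*Theorem 3.1(c).* Here $D=k$. Apply Lemma A.1 with $\zeta=\xi$ and $\eta=(10kd/\xi)^2$. Its hypotheses follow from $C_0k\le n\le n^*\le2k^2$, which also gives $d\le\eta$. Since $\omega_i\ge c$ for $x_i\le\xi$,

$$\sup_{\eta\xi\le t\le(1-\eta)\xi}P(t)^2\le C\sum_{i\in\mathcal J}\omega_iP(x_i)^2.$$

Every point of $I$ lies within $4\eta$ of this interval. By (F1),

$$\bar V\le C\exp(Ck\sqrt\eta)\le C\exp(Ck^2/n).$$

Then (A.5) bounds the risk by $C\sqrt{n/T}\exp(Ck^2/n)$. The factor $\sqrt n$ is absorbed into the exponential, because $\log n\le Ck^2/n$ for $n\le n^*$. $\square$
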